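# Near-Optimal Average Sensitivity of Euclidean $k$-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Euclidean $(k,\ell)$-clustering asks for $k$ centers minimizing the total $\ell$-th power distance from $n$ given points in $\mathbb R^d$. The average sensitivity of an algorithm is the expected total variation distance by which its output moves when a random input point is removed. Yoshida and Ito obtained a $(1+\epsilon)$-approximation with average sensitivity $\widetilde O(dk^2/(\epsilon^3n))$ and proved a lower bound of $\Omega(k/n)$. We close this gap up to polylogarithmic factors in $k/\epsilon$. For every fixed $\ell\ge1$, we give a $(1+\epsilon)$-approximation scheme with average sensitivity $\widetilde O(k/(\epsilon n))$ in any dimension. We also show that $\Omega(\min\{1,k/(\epsilon n)\})$ is necessary for every $k\ge2$, even on the line. As a byproduct, we obtain a polynomial-time transformation of arbitrary approximation algorithms whose average sensitivity is independent of $d$. For $k$-means and $k$-medians it is $\widetilde O(k/(\epsilon^3n))$.

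## 1 Introduction

An instance of *Euclidean $(k,\ell)$-clustering* is a multiset $X$ of $n$ points in $\mathbb R^d$. A solution is a set $Z\subseteq\mathbb R^d$ of at most $k$ centers, and its cost is

$$\mathrm{cost}_Z(X):=\sum_{x\in X}\mathrm{cost}_Z(x),\qquad \mathrm{cost}_Z(x):=\min_{z\in Z}\|x-z\|^\ell .$$

We write $\mathrm{opt}$ for the minimum cost. The cases $\ell=1$ and $\ell=2$ are $k$-medians and $k$-means.

A clustering is of limited use if losing one record is likely to change it. Following Varma and Yoshida [21] and Yoshida and Ito [22], we measure this by the *average sensitivity* of a randomized algorithm $A$,

$$\beta(A,X):=\frac1n\sum_{x\in X}d_{\mathrm{TV}}\bigl(A(X),A(X-x)\bigr),$$

where $X-x$ is $X$ with one copy of $x$ removed.

The main theorem of [22] turns an $\alpha$-approximation algorithm into one that is $(1+\epsilon)\alpha$-approximate with probability $1-\delta$ and has average sensitivity

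$$\widetilde O\left(\frac{k}{\epsilon^3n}\Bigl(dk+\log\frac1\delta\Bigr)\right).\tag{1}$$

In particular, it gives an approximation scheme with this sensitivity. The accompanying lower bound is $\Omega(k/n)$, and [22] asks whether $d$ can be removed from (1). Dong and Yoshida [10] removed it at the expense of much larger powers of $k$ and $1/\epsilon$. This leaves open how much sensitivity a $(1+\epsilon)$-approximation actually requires.

Throughout, $\ell\ge1$ is a fixed real number, and hidden constants depend only on $\ell$. The notation $\widetilde O(\cdot)$ hides polylogarithmic factors in $k$ and $1/\epsilon$, and never in $n$ or $d$. Running times count operations on real numbers.

### 1.1 Our contributions

**The optimal trade-off** Our main result is a $(1+\epsilon)$-approximation with average sensitivity $O(k\log^5(2k/\epsilon)/(\epsilon n))$ (Section 3). It saves a factor of about $dk/\epsilon^2$ over (1). For $k\ge2$, we prove a lower bound of $\Omega(\min\{1,k/(\epsilon n)\})$ on the line (Appendix A). Hence the upper bound is tight up to polylogarithmic factors in every dimension.

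The expected running time is $nd\cdot2^{\widetilde O(k/\epsilon)}$. Superpolynomial dependence on $k$ and $1/\epsilon$ is expected of any approximation scheme, stable or not; see [14].

**A polynomial-time transformation** We also improve (1) in its original black-box form (Section 4). This bound is larger than that of our main result, and we do not claim that it is optimal. The table compares the bounds for constant $\delta$.

| | $n\cdot\beta$ | Form |
|---|---|---|
| Yoshida and Ito [22] | $\widetilde O(dk^2/\epsilon^3)$ | transformation |
| Dong and Yoshida [10] | $k^5/\epsilon^{5\ell+15}$, up to logarithms | transformation |
| Theorem 4.1 | $\widetilde O(k^{\max\{1,\,2-2/\ell\}}/\epsilon^3)$ | transformation |
| **Theorem 3.1** | $\widetilde O(k/\epsilon)$ | approximation scheme |
| Yoshida and Ito [22] | $\Omega(k)$ | lower bound |
| **Theorem A.1** | $\Omega(\min\{n,k/\epsilon\})$ | lower bound |

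**Approach** We fix the solution gradually, by a logarithmic number of calls to the exponential mechanism. Suppose that one function $u$, which we call a *ceiling*, bounds the pointwise cost of all remaining solutions, and that $u$ sums to $(1+\gamma)\mathrm{opt}$ over the input. We show that fixing $b$ more bits of the solution, at a loss of $\epsilon\cdot\mathrm{opt}$, adds only about $b\gamma/(\epsilon n)$ to the average sensitivity.

We then show that $\widetilde O(k/\gamma)$ bits determine such a ceiling, valid up to a negligible total error. The factors of $\gamma$ cancel, so every scale $\gamma\in[\epsilon,1]$ contributes $\widetilde O(k/(\epsilon n))$.

### 1.2 Related work

**Coresets** The bounds of [22, 10], as well as the recent application by Sakaue and Yoshida [18], come from stable constructions of coresets. Euclidean $k$-means and $k$-medians coresets need $\Omega(k/\epsilon^2)$ points in the worst case [8]. For $k$-means, sensitivity sampling attains the optimal size $\widetilde O(k\epsilon^{-2}\min\{\sqrt k,\epsilon^{-2}\})$ [4].

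Prabhu, Schwiegelshohn, and Shyam [17] showed that $\widetilde O(k/\epsilon^3)$ points preserve approximation ratios for $k$-means if the centers are afterwards rounded to sparse combinations of sample points. Section 4 follows their strategy, extends it to all $\ell$, and makes it stable. In Theorem 3.1, the quantity $n\beta$ is below all of these sample sizes.

**Stability** Total variation stability is a standard route to exact machine unlearning [20]. The average sensitivity of hierarchical $k$-medians, with a different distance between outputs, is studied in [15].

**Techniques** The exponential mechanism is due to McSherry and Talwar [16] and was applied to average sensitivity in [21]. Running it over a cover built from a subsample is familiar from private and stable learning [5, 1, 9]. Exponential weights with one rate per scale appear in online learning [7, 11].

Our sparse centers come from a walk in the style of Gilbert [12]. Sparse approximations of means and medians go back to [13, 3]. Lemma 3.4 combines perceptron covers [23] with the usual double-sample proof of margin bounds [19]. The lower bound uses a correlation argument of the kind used in fingerprinting [6].

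## 2 Average sensitivity of basic steps

In this section, we analyze the three operations from which our algorithms are built. For a function $g$, write $g(X):=\sum_{x\in X}g(x)$.

Our algorithms proceed in steps. Each step appends to a *transcript* a random value whose distribution depends on the input and on the transcript so far. The output depends only on the transcript. If a step is undefined, for example because it samples from a zero measure, it returns $\bot$ and the algorithm halts.

The *price* of a step is the sum over $x\in X$ of the total variation distance between its distributions on $X$ and on $X-x$, given the same transcript. Coupling the two runs maximally at each step, for as long as they agree, gives

$$n\cdot\beta(A,X)\le\mathbf E[\text{total price of the steps}],\tag{2}$$

where the expectation is over the run on $X$.

We also allow each input point to carry an independent random *mark*, which is not part of the transcript. Prices are then computed for fixed marks. By convexity of $d_{\mathrm{TV}}$, (2) still holds, with the expectation taken over the marks as well.

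The first two operations are essentially those of [22].

**Lemma 2.1.** *Let $g\ge0$ be determined by the transcript, and let $\sigma\in(0,1]$.*

1. *$\mathrm{Sample}(g)$, which returns $x\in X$ with probability $g(x)/g(X)$, has price at most $1$.*
2. *$\mathrm{Round}(g,\sigma)$, which returns $2^{\sigma\xi}g(X)$ for a uniform $\xi\in[0,1]$, has price at most $2/\sigma$.*

*Proof.* Both prices vanish if $g(X)=0$. Otherwise let $t_x=g(x)/g(X)$, so that $\sum_xt_x=1$. Deleting $x$ changes the first distribution by at most $t_x$.

In the second operation, the binary logarithm of the output is uniform on an interval of length $\sigma$. If $t_x\le1/2$, deleting $x$ shifts this interval by $-\log_2(1-t_x)\le2t_x$, so the distance is at most $2t_x/\sigma$. The same bound is trivial if $t_x>1/2$. $\square$

The third operation is an exponential mechanism. Suppose that the input determines a finite nonempty set $\mathcal C(X)$ of candidates, and that, given the transcript, the following hold.

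- We have $\mathcal C(X-x)\subseteq\mathcal C(X)$. Each $c\in\mathcal C(X)$ lies in $\mathcal C(X-x)$ for all but at most $t$ points $x\in X$.
- Each candidate $c$ has a label and a function $g_c$, neither of which depends on the input. There is a function $u$ with $g_c\le u$ pointwise for all $c$.

Let $F(y)$ be the minimum of $g_c(X)$ over the candidates with label $y$. The operation $\mathrm{Select}$ with rate $\lambda$ returns $y$ with probability proportional to $\exp(-\lambda F(y))$.

**Lemma 2.2.** *If there are $K$ labels, then $\mathbf E\,F(y)\le\min_cg_c(X)+(\ln K)/\lambda$. The price of $\mathrm{Select}$ is at most*

$$t+\lambda\Bigl(u(X)-\min_cg_c(X)\Bigr).$$

*Proof.* Put $w(y)=\exp(-\lambda F(y))$. The entropy of the output equals $\lambda\mathbf EF(y)+\ln\sum_yw(y)$ and is at most $\ln K$. This proves the first claim.

Fix $x$ and let $F'$ be the analogue of $F$ for $X-x$, with value $\infty$ on labels that disappear. The run on $X-x$ samples proportionally to $w'(y)=\exp(-\lambda(F'(y)+u(x)))$. Since $F'(y)\ge F(y)-u(x)$, we have $w'\le w$. Both runs therefore give $y$ probability at least $w'(y)/\sum_{y'}w(y')$, and their distance is at most $\mathbf E_y[1-w'(y)/w(y)]$.

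Let $c_y$ attain $F(y)$. If $c_y\in\mathcal C(X-x)$, then $F'(y)\le F(y)-g_{c_y}(x)$. Hence

$$1-\frac{w'(y)}{w(y)}\le\mathbf 1[c_y\notin\mathcal C(X-x)]+\lambda\bigl(u(x)-g_{c_y}(x)\bigr).$$

Summing over $x$ proves the second claim. $\square$

The lemma needs no pointwise lower bound on the functions $g_c$. Different candidates may fall far below $u$ on different points.

**Seeding** Both of our algorithms begin with $D^\ell$-sampling. This calls $\mathrm{Sample}(1)$ once and then $\mathrm{Sample}(\mathrm{cost}_P)$ a further $k-1$ times, where $P$ is the set drawn so far. Arthur and Vassilvitskii [2] proved that $\mathbf E\,\mathrm{cost}_P(X)=O(\log 2k)\cdot\mathrm{opt}$.

We call the points of $P$ *pivots*. Let $a(x)$ be the pivot nearest to $x$, with ties broken by a fixed rule, and let $n_a$ be the number of $x\in X$ with $a(x)=a$. We set

$$U=\mathrm{Round}(\mathrm{cost}_P,1),\qquad N_a=\mathrm{Round}(\mathbf 1[a(\cdot)=a],1)\quad(a\in P).$$

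If $U=0$, or whenever a step returns $\bot$, the output is the current $P$. In the run on $X$ this happens only when $P$ has cost zero, so we assume $U>0$ from now on.

Seeding has price $O(k)$, and

$$\mathrm{opt}\le\mathrm{cost}_P(X)\le U,\qquad \mathbf E\,U=O(\log2k)\cdot\mathrm{opt},\qquad n_a\le N_a\le2n_a .$$

By the triangle inequality, every $Z$ satisfies

$$\mathrm{cost}_Z(x)\le2^{\ell-1}\bigl(\mathrm{cost}_P(x)+\mathrm{cost}_Z(a(x))\bigr),\qquad\sum_{a\in P}N_a\mathrm{cost}_Z(a)\le2^\ell\bigl(U+\mathrm{cost}_Z(X)\bigr).\tag{3}$$

## 3 Approximation scheme

In this section, we prove our main result.

**Theorem 3.1.** *For every $\epsilon\in(0,1)$, there is an algorithm for Euclidean $(k,\ell)$-clustering with the following properties on every input.*

- *Its output $Z$ satisfies $\mathbf E\,\mathrm{cost}_Z(X)\le(1+\epsilon)\mathrm{opt}$.*
- *Its average sensitivity is*
$$O\left(\frac{k}{\epsilon n}\log^5\frac{2k}{\epsilon}\right).$$
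- *Its expected running time is $nd\cdot2^{\widetilde O(k/\epsilon)}$.*

*For $\delta\in(0,1/2)$, the ratio $1+\epsilon$ can instead be guaranteed with probability $1-\delta$, at a factor $O(\log(1/\delta))$ in sensitivity and time.*

Section 3.1 collects three geometric lemmas. Section 3.2 defines a finite family of candidates, and Section 3.3 gives the algorithm that chooses among them. Section 3.4 analyzes its ceilings, and Section 3.5 completes the proof.

### 3.1 Preliminaries

Let $L$ be an integer exceeding a sufficiently large constant. Put $\eta=2^{-L}$ and $\Lambda=\log_2(k/\eta)$. For $\rho,\tau\ge0$, define

$$h(\rho,\tau):=\tau^2(\rho+\tau)^{\ell-2},\qquad h(\rho,0):=0.$$

This is the second-order effect, on a point at distance $\rho$, of moving a center by $\tau$. Since $\ell\ge1$, the ratio $h(\rho,\tau)/\tau=\frac{\tau}{\rho+\tau}(\rho+\tau)^{\ell-1}$ is nondecreasing in $\tau$. It follows that, for a constant $C\ge1$,

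$$|\rho-\rho'|\le C\tau\ \text{ and }\ \tau'\le C\tau\quad\Longrightarrow\quad h(\rho',\tau')\le h(\rho',C\tau)=O(h(\rho,\tau)).\tag{4}$$

We also use the elementary estimate

$$|\rho^\ell-\rho'^\ell|=\Theta\bigl(|\rho^2-\rho'^2|\,(\rho+\rho')^{\ell-2}\bigr)\qquad(\rho,\rho'\ge0,\ \rho+\rho'>0).\tag{5}$$

A *move toward $p$* replaces a point $y$ by $y+2^q(p-y)$ for an integer $q$ with $|q|\le2L$. The first lemma says that $O(1/\gamma)$ moves toward data points bring a center to relative accuracy $\gamma$. Its proof is in Appendix B.

**Lemma 3.2.** *There is a constant $c_0>0$ for which the following holds. Let $Y$ be a finite multiset with positive weights $w$. Let $z$ be a single center whose weighted cost on $Y$ is within a factor $1+c_0\eta$ of the minimum. Let $r_0\ge0$ and $B\ge\sum_{x\in Y}w(x)(\|x-z\|+r_0)^\ell$, and put*

$$H(y):=\sum_{x\in Y}w(x)\,h(\|x-z\|,\|y-z\|).$$

*Consider any $y$ with $r:=\|y-z\|\le r_0$.*

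1. *We have $H(y)\le B$. The cost of $y$ on $Y$ exceeds that of $z$ by at most $O(H(y)+\eta B)$.*
2. *If $H(y)>\eta B$, there is a nonempty $G\subseteq Y$ with $\sum_{x\in G}w(x)(\|x-z\|+r)^\ell=\Omega(\eta B)$ such that every $p\in G$ has two properties. First, $\Omega(\sqrt\eta)\le\|p-y\|/r\le O(1/\eta)$. Second, some move toward $p$ gives a point $y'$ with $\|y'-z\|\le r$ and $B/H(y')\ge B/H(y)+\Omega(1)$.*

The second lemma compares two centers near a known point through one inner product.

**Lemma 3.3.** *Let $\tau>0$, let $z,z'$ be within distance $2\tau$ of $y$, and put $\chi(x)=(x-y)/(\|x-y\|+\tau)$. Then for all $x$,*

$$\|x-z\|^\ell\le\|x-z'\|^\ell+O\left(\Bigl\langle\frac{z-z'}\tau,\chi(x)\Bigr\rangle^2\|x-z'\|^\ell+h(\|x-y\|,\tau)\right).$$

*Proof.* Let $R=\|x-y\|+\tau$ and let $b$ be the inner product in the statement. If $R\le8\tau$, then $\|x-z\|^\ell\le(2R)^\ell=O(\tau^2R^{\ell-2})$. Otherwise, both $\|x-z\|$ and $\|x-z'\|$ lie in $[R/2,2R]$, and

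$$\|x-z\|^2-\|x-z'\|^2\le2\tau R|b|+4\tau^2\le R^2b^2+5\tau^2.$$

The claim follows from (5). $\square$

The third lemma encodes such inner products with few bits. Fix $\theta\in(0,1]$ and vectors $\chi_1,\dots,\chi_m$ in the unit ball, where $m\ge2$. The *$\theta$-sketch* $\hat v$ of a vector $v$ with $\|v\|\le1$ is computed as follows. Start from $\hat v=0$. While some $s$ has $|\langle v-\hat v,\chi_s\rangle|>\theta$, take the first such $s$ and add $\pm\theta\chi_s$ to $\hat v$, with the sign of that inner product.

**Lemma 3.4.** *We have $\|v-\hat v\|\le1$, and $\hat v$ takes at most $(2m+1)^{1/\theta^2}$ values as $v$ varies. If $\chi,\chi_1,\dots,\chi_m$ are independent samples from a finitely supported distribution on the unit ball, then*

$$\mathop{\mathbf E}_{\chi_1,\dots,\chi_m}\ \sup_{\|v\|\le1}\ \mathop{\mathbf E}_\chi\bigl(\langle v-\hat v,\chi\rangle^2-9\theta^2\bigr)_+=O\left(\frac{\log(2/\theta)\log m}{m}\right).$$

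*Proof.* Each update lowers $\|v-\hat v\|^2$ by more than $\theta^2$. So there are at most $1/\theta^2$ updates, which gives the first two claims.

The residual $v-\hat v$ lies in the set $\mathcal W$ of vectors $w$ with $\|w\|\le1$ and $|\langle w,\chi_s\rangle|\le\theta$ for all $s$. Fix $t\in[\theta,1]$, draw a second sample $\chi'_1,\dots,\chi'_m$, and let

$$J=\max_{w\in\mathcal W}\bigl|\{s:|\langle w,\chi'_s\rangle|>3t\}\bigr|.$$

By Jensen's inequality, $\mathbf E\sup_{w\in\mathcal W}\Pr_\chi[|\langle w,\chi\rangle|>3t]\le\mathbf EJ/m$.

Generate the two samples by drawing $m$ pairs and then deciding by fair coins which member of each pair is primed. Condition on the pairs. There are at most $(4m+1)^{1/t^2}$ possible $t$-sketches with respect to these $2m$ vectors. For such a sketch $\hat w$, let $Q(\hat w)$ consist of those of the $2m$ vectors whose inner product with $\hat w$ exceeds $2t$ in absolute value.

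If $\hat w$ is the sketch of some $w\in\mathcal W$, then $Q(\hat w)$ contains every primed vector counted for $w$, and it contains no unprimed vector. A fixed set $Q$ is entirely primed with probability at most $2^{-|Q|}$. Hence $\mathbf E\,2^J\le(4m+1)^{1/t^2}$, and so $\mathbf EJ\le t^{-2}\log_2(4m+1)$. It remains to substitute this into

$$\mathop{\mathbf E}_\chi(\langle w,\chi\rangle^2-9\theta^2)_+=\int_\theta^118t\,\Pr_\chi[|\langle w,\chi\rangle|>3t]\,dt.\qquad\square$$

### 3.2 Candidate solutions

We condition on the outcome of seeding until the end of Section 3.5. Let $C_0$ be a sufficiently large constant, and put

$$s(x):=\frac{\mathrm{cost}_P(x)}U+\frac1{N_{a(x)}},\qquad M:=C_0(k/\eta)^3.$$

Each $x\in X$ receives an independent exponential mark $\xi_x$ of rate $1$. The *dictionary* is $D=\{x\in X:\xi_x\le Ms(x)\}$, and $\mathbf E|D|\le M(k+1)$. The dictionary is never written to the transcript, so we do not pay for its size.

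A *$t$-point over $D$* is a point reachable from a pivot by at most $t$ moves toward points of $D$. A *$t$-ball* is a pair $(y,\tau)$, where $y$ is a $t$-point and $\tau$ is either $0$ or $2^q\|p-y\|$ for some $p\in D$ and integer $|q|\le2L$.

**Definition 3.5.** A *candidate* $c$ is an array $(y_{ij},\tau_{ij})_{0\le i\le L,\ 1\le j\le k}$ whose entry $(i,j)$ is a $C_02^i$-ball. Its *solution* is $Z=\{z_1,\dots,z_k\}$ with $z_j:=y_{Lj}$. We require:

- (C1) $\|z_j-y_{ij}\|\le\tau_{ij}$, and $\tau_{i'j}\le2\tau_{ij}$ whenever $i'\ge i$;
- (C2) $\sum_{a\in P}N_a\mathrm{cost}_Z(a)\le C_0U$.

Thus a candidate locates each center at $L+1$ levels of precision. To favor small balls, we define

$$h_{ij}(x):=h(\|x-y_{ij}\|,\tau_{ij}),\qquad\pi_j:=\sum_{i=0}^L2^{i-L}h_{ij},\qquad\phi_c(x):=\min_j\bigl(\|x-z_j\|^\ell+\pi_j(x)\bigr).$$

Clearly $\phi_c\ge\mathrm{cost}_Z$. The pivots, with all radii zero, always form a candidate, and it has $\phi_c(X)\le U$.

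**Lemma 3.6.** *We have $\mathbf E\min_c\phi_c(X)\le\mathrm{opt}+O(\Lambda\eta U)$.*

*Proof.* Let $Z^*=\{z_1^*,\dots,z_k^*\}$ be optimal, with clusters $Y_j$. Then $z^*_j$ is an optimal center for $Y_j$. We apply Lemma 3.2 to $Y_j$ and $z_j^*$ with unit weights, $r_0=\mathrm{dist}(z_j^*,P)$, and

$$B_j=\frac Uk+\sum_{x\in Y_j}(\|x-z_j^*\|+r_0)^\ell .$$

Write $H_j$ for the corresponding function $H$. For $x\in Y_j$ we have $r_0\le\|x-z_j^*\|+\mathrm{dist}(x,P)$. The term of $x$ in $B_j$ is therefore $O(\mathrm{cost}_{Z^*}(x)+\mathrm{cost}_P(x))$, which is $O(Us(x))$ by (3). Consequently $\sum_jB_j=O(U)$, and every set $G$ supplied by Lemma 3.2 has $s(G)=\Omega(\eta/k)$.

*The walks.* Start at the pivot nearest to $z_j^*$ and make the moves of Lemma 3.2 until $H_j\le\eta B_j$. The bound $H_j\le2^{-i}B_j$ is reached within $O(2^i)$ moves. In particular, there are at most $J=O(1/\eta)$ moves.

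To see that the moves can use dictionary points, write $\xi_x=\min_{t\le J}\xi_{x,t}$ with independent exponentials of rate $1/J$. In move $t$, take a point $p\in G$ with $\xi_{p,t}\le Ms(p)$. The set $G$ depends only on earlier moves, so such a point fails to exist with probability

$$\exp(-Ms(G)/J)\le\exp(-\Omega(C_0k^2/\eta)).$$

For large $C_0$, all $k$ walks succeed with probability at least $1-\eta$. On failure we use the pivots, which contributes at most $\eta U$ to the expectation.

*The candidate.* On success, let $y_{ij}$ be the first point of walk $j$ with $H_j\le2^{-i}B_j$, and let $r_{ij}=\|y_{ij}-z_j^*\|$. If $y_{ij}$ is the last point of the walk, set $\tau_{ij}=0$. Otherwise, let $p$ be the point used in the next move, and choose $q$ so that

$$\tau_{ij}=2^q\|p-y_{ij}\|\in[2r_{ij},4r_{ij}).$$

The bounds on $\|p-y\|/r$ in Lemma 3.2 give $|q|\le2L$. Distances to $z_j^*$ do not increase along the walk, so (C1) holds.

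By Lemma 3.2(1), the cost of $z_j$ on $Y_j$ exceeds that of $z_j^*$ by $O(\eta B_j)$. Hence $\mathrm{cost}_Z(X)=O(U)$, and (C2) follows from (3). By (4), $h_{ij}(Y_j)=O(H_j(y_{ij}))=O(2^{-i}B_j)$, so $\pi_j(Y_j)=O(L\eta B_j)$. Summing over $j$ completes the proof. $\square$

### 3.3 The algorithm

A candidate *survives* if it agrees with all labels selected so far. The step $\mathrm{Choose}(\text{label},u,\kappa)$ runs $\mathrm{Select}$ on the surviving candidates, with the specified labels and with

$$g_c=\min\{\phi_c,u\},\qquad\lambda=\frac{\kappa\Lambda}{\eta U}.$$

A candidate has a description that mentions $O(k/\eta)$ dictionary points, and it remains available when any other point is deleted. Conditions (C1) and (C2) and all labels depend only on the candidate and the transcript. Lemma 2.2 therefore applies with $t=O(k/\eta)$.

The algorithm has two phases. Phase I learns roughly how far each pivot is from the solution. It maintains numbers $b_a$ for $a\in P$, which define the ceiling

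$$\psi(x):=2^{\ell-1}\left(\mathrm{cost}_P(x)+\frac{b_{a(x)}}{N_{a(x)}}\right).$$

Phase II fixes the balls one level at a time. Once level $i$ is fixed, put

$$\chi_j(x):=\frac{x-y_{ij}}{\|x-y_{ij}\|+\tau_{ij}},\qquad v_j:=\frac{z_j-y_{ij}}{\tau_{ij}},$$

with both equal to $0$ if $\tau_{ij}=0$. These vectors lie in the unit ball, and only $v_j$ varies among the survivors.

We then draw sample points $x_1,\dots,x_m$ and select the $2^{-i/2}$-sketch $\hat v_j$ of each $v_j$ with respect to $\chi_j(x_1),\dots,\chi_j(x_m)$. At that point the transcript determines

$$\hat z_j:=y_{ij}+\tau_{ij}\hat v_j,\qquad\bar\pi_j:=h_{ij}+\sum_{i'<i}2^{i'-L}h_{i'j},$$

and hence the next ceiling

$$u_i(x):=\min\Bigl\{\psi(x),\ \min_j\bigl(\|x-\hat z_j\|^\ell+C_1\bar\pi_j(x)\bigr)+9C_12^{-i}\psi(x)\Bigr\},\tag{6}$$

where $C_1$ is a sufficiently large constant.

---

**Algorithm 1:** Selection under successively refined ceilings

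1. Run seeding, and set $b_a\leftarrow C_0U$ for all $a\in P$.
2. *(Phase I)* **For** $i=1,\dots,\lceil\log_2k\rceil$:
   - $I\leftarrow\mathrm{Choose}\bigl(\{a\in P:N_a\mathrm{cost}_Z(a)>2^{-i}C_0U\},\ \psi,\ 2^i\bigr)$.
   - Set $b_a\leftarrow2^{-i}C_0U$ for all $a\notin I$.
3. Set $u\leftarrow\psi$ and $m\leftarrow\lceil k\Lambda^2/\eta\rceil$.
4. *(Phase II)* **For** $i=0,\dots,L$:
   - $\mathrm{Choose}\bigl((y_{ij},\tau_{ij})_{j\le k},\ u,\ k2^i\bigr)$.
   - **If** $i=L$, **return** $\{y_{L1},\dots,y_{Lk}\}$.
   - Draw $x_1,\dots,x_m$ by independent calls to $\mathrm{Sample}(\psi)$.
   - $\mathrm{Choose}\bigl((\hat v_j)_{j\le k},\ u,\ k2^i\bigr)$.
   - Set $u\leftarrow u_i$.

---

In the run on $X$, some candidate always survives, because each selected label belongs to a survivor.

### 3.4 Analysis of the ceilings

**Lemma 3.7.** *The function $\psi$ never increases, and every survivor satisfies $\mathrm{cost}_Z\le\psi$. After $i\ge0$ rounds of Phase I, $\psi(X)=O((1+k2^{-i})U)$. In particular, $\psi(X)=O(U)$ in Phase II.*

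*Proof.* After round $i$ we have $b_a\ge2^{-i}C_0U$, so updates only decrease $b_a$. We claim that after round $i$ every survivor satisfies

$$N_a\mathrm{cost}_Z(a)\le b_a\le\max\{2N_a\mathrm{cost}_Z(a),\ 2^{-i}C_0U\}.$$

For $i=0$ this follows from (C2). In round $i$ it is immediate for $a\notin I$. For $a\in I$, the value $b_a$ is unchanged and $2^{-(i-1)}C_0U<2N_a\mathrm{cost}_Z(a)$, so the claim follows by induction.

The left inequality and (3) give $\mathrm{cost}_Z\le\psi$. The right inequality, (C2), and $\psi(X)\le2^{\ell-1}(U+\sum_ab_a)$ give the bound on $\psi(X)$. $\square$

Put $\bar\phi_c:=\min\{\phi_c,\psi\}$, so that $\bar\phi_c\ge\mathrm{cost}_Z$ for every survivor. We track the best remaining value and the largest total excess over the ceiling:

$$V:=\min_{c\text{ survives}}\bar\phi_c(X),\qquad W:=\max_{c\text{ survives}}\ \sum_{x\in X}\bigl(\bar\phi_c(x)-u(x)\bigr)_+ .$$

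Here $u$ is the current ceiling, which we take to be $\psi$ in Phase I. Thus $W=0$ until $u_0$ is set. While $u$ is fixed, $W$ can only decrease.

The next lemma shows that $u_i$ is almost a valid upper bound and that it is almost tight.

**Lemma 3.8.** *Just after the assignment $u\leftarrow u_i$, we have $\mathbf EW=O(\eta U)$ and*

$$\mathbf E[u_i(X)-\mathrm{opt}]\le O(2^{L-i})\,\mathbf E[V-\mathrm{opt}]+O(2^{-i}U).$$

*Proof.* For a survivor $c$, let $\Delta_c(x)=\max_j\langle v_j-\hat v_j,\chi_j(x)\rangle^2$, and put

$$\Xi:=\max_{c\text{ survives}}\sum_{x\in X}\psi(x)\bigl(\Delta_c(x)-9\cdot2^{-i}\bigr)_+ .$$

The maps $\chi_j$ are fixed before $x_1,\dots,x_m$ are drawn. Lemma 3.4 is uniform over $v$, so it applies whichever sketches are then selected. Bounding the maximum over $j$ of the positive parts by their sum, we get

$$\mathbf E\,\Xi\le\psi(X)\cdot k\cdot O(\Lambda^2/m)=O(\eta U).$$

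Every survivor satisfies

$$h_{ij}\le\bar\pi_j\le2^{L-i}\pi_j,\qquad\pi_j=O(\bar\pi_j).\tag{7}$$

The first two inequalities are immediate. For the last, let $i'\ge i$. Then (C1) gives $\|y_{i'j}-y_{ij}\|\le3\tau_{ij}$ and $\tau_{i'j}\le2\tau_{ij}$, so $h_{i'j}=O(h_{ij})$ by (4). The weights $2^{i'-L}$ sum to at most $2$.

Since $\|\hat v_j\|\le2$, Lemma 3.3 applies to $z_j$ and $\hat z_j$ in either order. If $\tau_{ij}=0$, the two points coincide and its conclusion is trivial.

*Validity.* Suppose that $u_i(x)<\psi(x)$, and let $j$ attain the inner minimum in (6). Then $\|x-\hat z_j\|^\ell\le\psi(x)$. By Lemma 3.3 and (7), for large enough $C_1$,

$$\bar\phi_c(x)\le\|x-z_j\|^\ell+\pi_j(x)\le\|x-\hat z_j\|^\ell+C_1\bar\pi_j(x)+C_1\Delta_c(x)\psi(x).$$

Therefore $\bar\phi_c(x)-u_i(x)\le C_1\psi(x)(\Delta_c(x)-9\cdot2^{-i})_+$. This also holds trivially when $u_i(x)=\psi(x)$. Hence $W\le C_1\Xi$.

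*Tightness.* Suppose that $\bar\phi_c(x)<\psi(x)$, and let $j$ attain the minimum defining $\phi_c(x)$. Then $\|x-z_j\|^\ell\le\psi(x)$ and $\pi_j(x)\le\bar\phi_c(x)-\mathrm{cost}_Z(x)$. Lemma 3.3 in the other direction, together with (7), gives

$$u_i(x)\le\bar\phi_c(x)+O(2^{L-i})\bigl(\bar\phi_c(x)-\mathrm{cost}_Z(x)\bigr)+O\bigl(\Delta_c(x)+2^{-i}\bigr)\psi(x).$$

This too is trivial when $\bar\phi_c(x)=\psi(x)$. Take $c$ attaining $V$ and sum over $x$. Since $\mathrm{cost}_Z(X)\ge\mathrm{opt}$,

$$u_i(X)-\mathrm{opt}\le O(2^{L-i})(V-\mathrm{opt})+O(2^{-i}U+\Xi).$$

Taking expectations and using $\eta\le2^{-i}$ finishes the proof. $\square$

### 3.5 Proof of Theorem 3.1

**Approximation** We first count labels. A call in round $i$ of Phase I has at most $(k+1)^{2^i}$ labels, because (C2) forces $|I|<2^i$. There are at most $k(1+(4L+1)|D|)^{t+1}$ different $t$-balls, so a call that fixes level $i$ has

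$$\ln K=O\bigl(k2^i(\Lambda+\log(1+|D|))\bigr).$$

A call that fixes sketches has $K\le(2m+1)^{k2^i}$. By Jensen's inequality, $\mathbf E\log(1+|D|)=O(\Lambda)$. So every call has $\mathbf E\ln K=O(\kappa\Lambda)$, that is, $\mathbf E(\ln K)/\lambda=O(\eta U)$.

Since $u\le\psi$, every survivor satisfies

$$\bar\phi_c(X)-W\le g_c(X)\le\bar\phi_c(X).\tag{8}$$

By Lemma 2.2, a call therefore increases $\mathbf EV$ by at most $O(\eta U)+\mathbf EW$, which is $O(\eta U)$ by Lemma 3.8. Updating $\psi$ does not increase $V$. There are $O(\Lambda)$ calls, so Lemma 3.6 gives, at every stage,

$$\mathbf E[V-\mathrm{opt}]=O(\Lambda\eta U).\tag{9}$$

At the end, all survivors have the returned set as their solution, and its cost is at most $V$.

**Average sensitivity** By Lemma 2.2 and (8), a call has price at most

$$O(k/\eta)+\lambda\bigl(u(X)-\mathrm{opt}+W\bigr).$$

In round $i$ of Phase I, Lemma 3.7 bounds this by

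$$O(k/\eta)+\frac{2^i\Lambda}{\eta U}\cdot O\bigl((1+k2^{-i})U\bigr)=O(k\Lambda/\eta).$$

In round $i$ of Phase II, we have $\mathbf E[u(X)-\mathrm{opt}+W]=O(\Lambda2^{-i}U)$. This follows from Lemma 3.7 for $i=0$, and from Lemma 3.8 and (9) for $i\ge1$. So each call in this round has expected price at most

$$O(k/\eta)+\frac{k2^i\Lambda}{\eta U}\cdot O(\Lambda2^{-i}U)=O(k\Lambda^2/\eta).$$

The samples of one round have price at most $m=O(k\Lambda^2/\eta)$. The expected total price is thus $O(k\Lambda^3/\eta)$ for every outcome of seeding, and (2) gives $n\beta=O(k\Lambda^3/\eta)$.

Averaging (9) over seeding shows that the expected cost is $(1+O(\Lambda^2\eta))\mathrm{opt}$. Taking $\eta=\Theta(\epsilon/\log^2(2k/\epsilon))$, with a small enough constant, proves the first two claims.

**Running time** We enumerate the $(k\Lambda(2+|D|))^{O(k/\eta)}$ descriptions of candidates, evaluate each in time $nd\cdot\mathrm{poly}(k/\eta)$, and sort them by label. Since $|D|$ is a sum of independent indicators, $\mathbf E(2+|D|)^t\le(2+\mathbf E|D|+t)^t$ for every positive integer $t$. The expected time is therefore $nd\cdot2^{O(k\Lambda/\eta)}$.

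**High probability** Run the algorithm $\lceil\log_2(1/\delta)\rceil$ times independently, with accuracy $\epsilon/8$. By Markov's inequality applied to the excess cost, some output is $(1+\epsilon/4)$-approximate with probability at least $1-\delta$. Return the output $Z$ with the smallest value of $\mathrm{Round}(\mathrm{cost}_Z,\epsilon/4)$. This loses a further factor of at most $1+\epsilon/4$ and adds price $O(1/\epsilon)$ per run. $\square$

## 4 General transformation

In this section, we use Lemma 3.2 to improve (1) while keeping the overhead polynomial. As in [22], the given algorithm is run on a weighted set. Let $\nu=\max\{0,1-2/\ell\}$, so that $\nu<1$ always and $\nu=0$ for $\ell\le2$.

**Theorem 4.1.** *Suppose that $A$ computes an $\alpha$-approximation for weighted Euclidean $(k,\ell)$-clustering in time $T(n,d,k,\ell)$. For all $\epsilon,\delta\in(0,1/2)$, there are a number*

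$$m=\widetilde O\left(\frac{k^{1+\nu}}{\epsilon^3}+\frac k{\epsilon^2}\log\frac1\delta\right)$$

*and an algorithm with the following properties.*

- *Its output is $(1+\epsilon)\alpha$-approximate with probability at least $1-\delta$.*
- *Its average sensitivity is $O(m/n)$.*
- *Its running time is $\mathrm{poly}(n,d,m)+T(O(m),d,k,\ell)$.*

*Proof.* Take $\eta=\Theta(\epsilon/\log2k)$ with a small constant. For a large constant $C_2$, put

$$m=C_2\eta^{-2}\left(\frac{k^{1+\nu}\Lambda}\eta+k\log\frac1\delta\right).$$

*Algorithm.* Run seeding $O(\log(1/\delta))$ times and keep the run with the smallest $U$. With probability at least $1-\delta/2$, we then have $U=O(\log2k)\cdot\mathrm{opt}$. Next, form a sample $S$ by including each $x\in X$ independently with probability

$$p(x)=\min\left\{1,\ m\Bigl(\frac{\mathrm{cost}_P(x)}U+\frac1{kN_{a(x)}}\Bigr)\right\}.$$

Give a sampled point weight $1/p(x)$, and write $g(S)=\sum_{x\in S}g(x)/p(x)$. The function $p$ is determined by the transcript, so this step has price at most $p(X)\le2m$. The input is not used again, and the sensitivity bound follows from (2).

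If $|S|>4m$, return $P$. Otherwise, run $A$ on $S$ to obtain a solution $Z'$. For each of its clusters, compute a $(1+c_0\eta)$-approximate center $z$ by convex minimization. Start from the pivot nearest to $z$ and make the moves of Lemma 3.2 until $H\le\eta B$, with $r_0=\mathrm{dist}(z,P)$ and the smallest admissible $B$. A suitable move is found by trying all of them. Return the set $Z$ of endpoints.

The values $B$ sum to $O(\mathrm{cost}_{Z'}(S)+\mathrm{cost}_P(S))$, so

$$\mathrm{cost}_Z(S)\le(1+O(\eta))\,\mathrm{cost}_{Z'}(S)+O(\eta)\,\mathrm{cost}_P(S).\tag{10}$$

Moreover, $Z$ is *sparse over $S$*: it is obtained from pivots by a total of at most $t=O(k/\eta)$ moves toward points of $S$.

*Accuracy.* Put $\Gamma_Z=U+\mathrm{cost}_Z(X)$. We show that, with probability at least $1-\delta/2$, we have $|S|\le4m$ and

$$|\mathrm{cost}_Z(S)-\mathrm{cost}_Z(X)|=O(\eta\Gamma_Z)\tag{11}$$

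for a fixed optimal solution and for every $Z$ that is sparse over $S$, including $P$. Together with (10), this bounds the cost of the output by $\alpha\cdot\mathrm{opt}+O(\alpha\eta U)$, as required.

By Chernoff bounds, the following hold with probability at least $1-\delta/4$: $|S|\le4m$, $\mathrm{cost}_P(S)\le2U$, and for each pivot $a$ the sampled points with $a(x)=a$ have total weight $(1\pm\eta)n_a$. Call this event $\mathcal E$.

For a solution $Z$, let

$$R(x)=\mathrm{dist}(x,P)+\mathrm{dist}(a(x),Z),\qquad\sigma(x)=\mathrm{dist}(x,P)/R(x),$$

with $\sigma=0$ if $R=0$. By (3), $R^\ell(X)=O(\Gamma_Z)$, and on $\mathcal E$ also $R^\ell(S)=O(\Gamma_Z)$. Decompose

$$\mathrm{cost}_Z(x)=\mathrm{cost}_Z(a(x))+g(x)+g'(x),$$

where $g$ is supported on $\{\sigma\ge\eta\}$ and $g'$ on $\{\sigma<\eta\}$. Both $|g|$ and $|g'|$ are at most $\ell\sigma R^\ell$. On $\mathcal E$, the first and third terms contribute $O(\eta\Gamma_Z)$ to (11), for all $Z$ simultaneously.

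It remains to treat $g$. Points with $p(x)=1$ cause no error. For the others, the definition of $p$ and (3) give

$$p(x)=\Omega\left(\frac{mR(x)^\ell}{\Gamma_Z}\max\Bigl\{\sigma(x)^\ell,\frac1k\Bigr\}\right)=\Omega\left(\frac{m\,\sigma(x)^2R(x)^\ell}{k^\nu\Gamma_Z}\right).$$

For $\ell>2$, the last step bounds the maximum from below by a weighted geometric mean. So for fixed $Z$, the random terms of $g(S)$ are $O(k^\nu\Gamma_Z/(\eta m))$ in absolute value, and their total variance is $O(k^\nu\Gamma_Z^2/m)$.

Fix $Q\subseteq X$ with $|Q|\le t$. Conditioning on $Q\subseteq S$ shifts the mean of $g(S)$ by $O(tk^\nu\Gamma_Z/(\eta m))=O(\eta\Gamma_Z)$. By Bernstein's inequality, $g(S)$ deviates from its conditional mean by more than $\eta\Gamma_Z$ with conditional probability at most $2\exp(-\Omega(\eta^2m/k^\nu))$.

There are $\exp(O(t\Lambda))$ sparse solutions over $Q$, and $\sum_{|Q|\le t}\Pr[Q\subseteq S]\le(1+2m)^t$. The optimal solution is handled with $Q=\emptyset$. The total failure probability for $g$ is therefore at most

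$$(1+2m)^t\exp\bigl(O(t\Lambda)-\Omega(\eta^2m/k^\nu)\bigr).$$

Since $t\ln(1+2m)=O(t\Lambda+t\log C_2+\log(1/\delta))$, this is at most $\delta/4$ for large $C_2$. $\square$

## 5 Conclusion

For $k\ge2$, $n\ge10k$, and small $\epsilon$, the best average sensitivity of a $(1+\epsilon)$-approximation for Euclidean $(k,\ell)$-clustering is $\min\{1,k/(\epsilon n)\}$ in every dimension, up to a factor $O(\log^5(k/\epsilon))$. Two questions remain. We do not know whether any logarithmic factor is necessary. We also do not know whether a black-box transformation with polynomial overhead can reach $\widetilde O(k/(\epsilon n))$.

## A Lower bound

In this appendix, we show that Theorem 3.1 is tight up to its logarithmic factor.

**Theorem A.1.** *Let $k\ge2$, $n\ge10k$, and $0<\epsilon\le2^{-\ell}/100$. Suppose that an algorithm is $(1+\epsilon)$-approximate with probability at least $2/3$ on every input of $n$ points on the line. Then its average sensitivity on some such input is $\Omega(\min\{1,k/(\epsilon n)\})$.*

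By Markov's inequality, the bound also applies to algorithms with expected ratio $1+\epsilon/3$.

*Proof.* Put

$$g=\max\Bigl\{1,\Bigl\lfloor\frac{k-1}2\Bigr\rfloor\Bigr\},\qquad N=\Bigl\lfloor\frac{n-2}{4g}\Bigr\rfloor\ge4,\qquad T=\lceil24\cdot2^\ell\epsilon N\rceil\le\frac N2 .$$

*The inputs.* For $t\in\{-T,\dots,T\}^g$, the input $X_t$ has $g$ gadgets. Gadget $j$ consists of a *hub* with $N_0$ points and two *leaves* at distance $1$ on either side of it. The left leaf has $N+t_j$ points and the right leaf has $N-t_j$.

If $k=2$, take $N_0=n-2N\ge2N$. If $k\ge3$, take $N_0=2N$ and distribute the remaining $n-4gN\ge2$ points over $k-2g\in\{1,2\}$ nonempty isolated sites. The locations do not depend on $t$. Place the gadgets and sites so far apart that no center of a $2$-approximate solution serves two of them.

Let $\mu(w)=\min_{0\le y\le1}(wy^\ell+N_0(1-y)^\ell)\le w$ be the cost of serving a hub and a leaf of size $w$ by one center. For $w\le N_0$, some minimizer has $y\ge1/2$. Hence

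$$\mu(w)-\mu(w')\ge2^{-\ell}(w-w')\qquad(0\le w'\le w\le N_0).\tag{12}$$

Using two centers per gadget shows that $\mathrm{opt}\le\sum_j\mu(N-|t_j|)\le gN$.

*Accuracy forces correlation with $t$.* Assign each location to its nearest center, breaking ties to the left, so that clusters are intervals. Call a leaf *merged* if it has the same center as its hub. Let $I_j$ indicate that the left leaf of gadget $j$ is not merged. This is a function of the output alone.

Consider a $(1+\epsilon)$-approximate output. Each unmerged leaf has a center of its own, so at least $g$ leaves are merged.

The cost is at least the sum of $\mu(w)$ over the merged leaves, where $w$ is the size of the leaf. This is clear for a gadget with at most one merged leaf. If both are merged, one of them is at distance at least $1$ from the common center and alone costs at least $w\ge\mu(w)$. The other leaf and the hub pay the other term. Therefore

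$$\mathrm{cost}-\mathrm{opt}\ge\sum_{\text{merged leaves}}\bigl(\mu(w)-\mu(N)\bigr)+\sum_j\bigl(\mu(N)-\mu(N-|t_j|)\bigr).$$

In gadget $j$, the two terms for the lighter leaf cancel if it is merged. By (12), an unmerged lighter leaf and a merged heavier leaf each contribute at least $2^{-\ell}|t_j|$. Keeping only the contributions of left leaves, we obtain

$$\sum_j\bigl((t_j)_+-t_jI_j\bigr)\le2^\ell\epsilon gN\le\frac{gT}{24}.$$

For an arbitrary output, the left side is at most $\sum_j|t_j|$.

Now draw $t$ uniformly. Then $\mathbf E|t_j|=2\mathbf E(t_j)_+$ and $\mathbf E(t_j)_+\ge T/4$. The algorithm fails with probability at most $1/3$ for each $t$, so

$$\mathbf E\sum_jt_jI_j\ge\Bigl(1-\frac23\Bigr)\frac{gT}4-\frac{gT}{24}=\frac{gT}{24}.\tag{13}$$

*Correlation forces sensitivity.* Let $\Delta_j(t)$ be the sum of the two total variation distances caused by deleting from $X_t$ a point of the left leaf and, separately, a point of the right leaf of gadget $j$.

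Fix all coordinates of $t$ except $t_j$, and let $f(s)=\mathbf E[I_j\mid t_j=s]$. Deleting a left point when $t_j=s+1$ and deleting a right point when $t_j=s$ produce the same input. By the triangle inequality,

$$\sum_{s=-T}^{T-1}|f(s+1)-f(s)|\le(2T+1)\mathop{\mathbf E}_{t_j}\Delta_j(t).$$

Since $t_j$ is symmetric,

$$\mathop{\mathbf E}_{t_j}[t_jf(t_j)]=\frac12\mathop{\mathbf E}_{t_j}\bigl[t_j(f(t_j)-f(-t_j))\bigr]\le\frac{3T^2}2\mathop{\mathbf E}_{t_j}\Delta_j(t).$$

Combining this with (13) gives $\mathbf E\sum_j\Delta_j(t)\ge g/(36T)$. Every leaf has at least $N/2$ points, so some $X_t$ satisfies

$$n\beta\ge\frac{gN}{72T}=\Omega\bigl(g\min\{N,1/\epsilon\}\bigr)=\Omega(\min\{n,k/\epsilon\}).\qquad\square$$

## B Proof of Lemma 3.2

All sums below are over $x\in Y$ and are weighted by $w(x)$. The case $r=0$ is trivial, so assume $r>0$. Write $\rho_x=\|x-z\|$, $R_x=\rho_x+r$, and $H=H(y)$. Then

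$$H=r^2\sum R_x^{\ell-2}\le\sum R_x^\ell\le B.$$

The cost of $z$ is at most $B$, so no center improves on $z$ by more than $c_0\eta B$.

**Part 1** Let $\bar y=2z-y$. We claim that

$$\|x-y\|^\ell+\|x-\bar y\|^\ell-2\rho_x^\ell=O(h(\rho_x,r)).$$

If $\rho_x\le2r$, the left side is at most $2R_x^\ell\le18h(\rho_x,r)$. Otherwise, the Hessian of $\|x-\cdot\|^\ell$ has norm $O(R_x^{\ell-2})$ on the segment from $y$ to $\bar y$, and Taylor's theorem gives the claim. Now sum over $x$, and use the fact that the cost of $\bar y$ is at least that of $z$ minus $c_0\eta B$.

**Part 2** Put $\gamma=H/B\in(\eta,1]$ and $b_x=\langle x-y,z-y\rangle/r$. Then $|b_x|\le\|x-y\|\le R_x$.

The midpoint $z'=(y+z)/2$ satisfies

$$\|x-z'\|^2-\rho_x^2=rb_x-\tfrac34r^2,\qquad\|x-z'\|+\rho_x=\Theta(R_x).$$

The first expression is at most $-r^2/4$ if $b_x\le r/2$, and at most $rb_x$ otherwise. By (5), there are constants $c,C>0$ such that, in both cases,

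$$\|x-z'\|^\ell-\rho_x^\ell\le rR_x^{\ell-2}\bigl(C(b_x)_+-cr\bigr).$$

The left sides sum to at least $-c_0\eta B\ge-c_0H$. Taking $c_0=c/2$, we obtain

$$\sum R_x^{\ell-2}(b_x)_+\ge3c_1H/r\tag{14}$$

for a constant $c_1\in(0,1)$.

Let $\zeta=c_1\sqrt\gamma$, and define

$$G=\{x\in Y:\ b_x\ge\zeta R_x\ \text{ and }\ R_x\le r/(c_1\gamma)\}.$$

By the Cauchy–Schwarz inequality, the points violating the first condition contribute to (14) at most

$$\zeta\sum R_x^{\ell-1}\le\zeta\sqrt{(H/r^2)\,B}=c_1H/r.$$

The points violating the second condition contribute at most $(c_1\gamma/r)\sum R_x^\ell\le c_1H/r$. Hence $\sum_{x\in G}R_x^{\ell-1}\ge c_1H/r$. Since $R_x\ge r$, this gives $\sum_{x\in G}R_x^\ell\ge c_1H>c_1\eta B$.

Let $p\in G$. Then $\zeta r\le\|p-y\|\le r/(c_1\gamma)$, which is the first property. Choose the integer $q$ for which the step length $t=2^q\|p-y\|$ lies in $(\zeta r/2,\zeta r]$. Then $c_1^2\eta^{3/2}/2\le2^q\le1$, so $|q|\le2L$ for large $L$.

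The cosine of the angle between $p-y$ and $z-y$ is at least $\zeta$. Thus the new point $y'$ satisfies

$$\|y'-z\|^2\le r^2-2t\zeta r+t^2\le\bigl(1-\tfrac34\zeta^2\bigr)r^2 .$$

Finally, $h(\rho,\tau)/\tau$ is nondecreasing in $\tau$, so $H(y')\le(1-\tfrac38c_1^2\gamma)H$. It follows that $B/H(y')\ge B/H+\tfrac38c_1^2$, where $B/0=\infty$. This is the second property. $\square$
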